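\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\allowdisplaybreaks[4]

\title{\LARGE\bf Limits of the Gain Approximation in Feedback Particle Filter\\
for Sobolev Densities with a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain $K$ of the feedback particle filter has to be computed from particles. For a scalar density $p\in H^s$, Wang, Sun and Luo approximate the flux $pK$ from $N$ independent particles with error $O(N^{-s/(2s+1)})$. This paper studies how far such an estimate extends to the gain itself and to dimension $d\ge2$. We consider the worst case over densities whose $H^s$ norm, second moment and Poincar\'e constant are below a fixed large constant. The observation function is continuous, nonconstant and of at most linear growth. Up to logarithmic factors, the best possible mean squared error of the gain in $L^2(p)$ is $N^{-(2s-3)/(2s+1)}$ for $d=1$ and $2\le s<5/2$, and $N^{-(s-2)/(s+d)}$ for $d\ge2$ and $2\le s<3$. The lower bounds hold for all $s\ge2$, even if the error is measured from the nearest solution of the gain equation. At $s=2$ and $d\ge2$, no method attains any polynomial rate, either for the gain or for the flux of the gradient gain. The hard densities consist of two interlaced trees separated by a thin wall. The upper bounds are attained by regularized gains of the Gaussian kernel density estimator.
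\end{abstract}

\section{Introduction}\label{sec-1}

Consider the nonlinear filtering problem
\begin{equation*}
\left\{\begin{aligned}
dX_t&=g(X_t)dt+\sigma(X_t)dB_t,\\
dZ_t&=h(X_t)dt+dW_t,
\end{aligned}\right.
\end{equation*}
with state $X_t\in\R^d$, scalar observation $Z_t$, and independent Wiener processes $B$ and $W$. The feedback particle filter (FPF) \cite{YMM,YLMM} represents the conditional density $p$ of the state by $N$ equally weighted particles. Each particle is steered by an innovation term multiplied by a gain $K$, which at each time solves the boundary value problem (BVP)
\begin{equation}\label{bvp}
\operatorname{div}(pK)=-(h-\hat h)p,\qquad \hat h=\int hp,
\end{equation}
with no flux at infinity. For $d\ge2$ there are many solutions, and the usual choice is the gradient solution $K_p=\nabla\phi$. The standard condition for its existence \cite{LMMR,YLMM} is the Poincar\'e inequality
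\begin{equation}\label{PI}
\Var_p(\psi)\le L\int|\nabla\psi|^2p\qquad\text{for all }\psi.
\end{equation}

In practice $p$ is known only through the particles. Wang, Sun and Luo \cite{WSL} replace it by a kernel density estimator, compute the flux $f=pK$ by a Hermite-Galerkin method, and divide. For $d=1$, independent particles and $p\in H^s$ with $s\ge2$, their Theorem III.1 bounds the expected pointwise error of the flux by $CN^{-s/(2s+1)}$. Their Gaussian kernel corresponds to $s=2$. An attractive feature of this estimate is that smoothness is required of $p$ itself, with no lower bound on $p$ and no condition on $\log p$. It leaves two questions:
\begin{enumerate}
\item[1)] The particles are moved by $K$. How much of the rate survives the division by the density?
\item[2)] Is there a similar estimate for $d\ge2$, the extension proposed in \cite{WSL}?
\end{enumerate}

Several other gain approximations have been studied. Galerkin and kernel-based schemes appear in \cite{YLMM,TM}. Taghvaei et al.\ \cite{TMM} estimated the bias and variance of the diffusion map gain under regularity conditions on $\log p$. Gaussian kernel density estimators are used in the multivariate FPF in \cite{WL,YL}. For linear $h$ the gain is a row of a Stein kernel, whose existence under \eqref{PI} was shown by Courtade et al.\ \cite{CFP}. In density estimation, Patschkowski and Rohde \cite{PR} identified the special role of the regions where $p$ is below $N^{-s/(s+d)}$, a level that reappears here. We are not aware of an earlier lower bound for the gain under \eqref{PI} and smoothness of $p$.

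In this paper we study both questions on a class $\cP_s$ of densities with bounded $H^s$ norm, second moment and Poincar\'e constant. The class and the conditions on $h$ are given in Section~\ref{sec-2}. Let
\begin{equation}\label{risk}
\cR_N=\inf_{\hat K}\sup_{p\in\cP_s}\E\|\hat K-K_p\|_{L^2(p)}^2,
\end{equation}
where $\hat K$ ranges over all estimators based on $N$ independent samples from $p$. Provided the bound defining $\cP_s$ is large enough, the main contributions are the following.
\begin{enumerate}
\item[1)] Up to powers of $\log N$, the risk $\cR_N$ equals
\begin{equation*}
\begin{cases}
N^{-\frac{2s-3}{2s+1}},& d=1,\quad 2\le s<5/2,\\[2pt]
N^{-\frac{s-2}{s+d}},& d\ge2,\quad 2\le s<3.
\end{cases}
\end{equation*}
The lower bounds hold for every $s\ge2$, and aiming at another solution of \eqref{bvp} does not help (Theorems \ref{thm-gain}, \ref{thm-multi} and \ref{thm-scalar}).
\item[2)] For $d\ge2$ and $s=2$, every estimator of the flux $pK_p$ has worst-case error at least $c(\log N)^{-7}$ (Theorem \ref{thm-flux}). For every $s>2$ a polynomial rate is possible.
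\end{enumerate}
Thus at $s=2$, where the square of the rate in \cite{WSL} is $N^{-4/5}$, the best mean squared error of the gain is about $N^{-1/5}$ on the line. In the plane it decays more slowly than every power of $N$.

The mechanism for $d\ge2$ can be seen from a scaling argument. An $s$-smooth density can be of size $w^s$ on a wall of thickness $w$. If the wall is folded so that it nearly fills a cube, it conducts a total flux of about $w^{s-2}$. A region of mass $w^{s-2}$ can therefore be placed behind it without violating \eqref{PI}, provided the flux can reach both faces of the wall. Two interlaced trees achieve this. The gain in the wall is then of size $1/w$, and it depends on details of $p$ that the particles do not resolve when $Nw^{s+d}\le1$.

The geometry is inspired by Osgood's curve of positive area \cite{O}. We verify \eqref{PI} by a continuous form of the path method \cite{DS}, and the statistical arguments are variants of those of Assouad and Le Cam \cite{T}.

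The paper is arranged as follows. Section \ref{sec-2} defines the class and gives two estimates on $\sqrt p$. Section \ref{sec-3} constructs the hard densities and proves the lower bounds. Section \ref{sec-4} proves the upper bounds, and Section \ref{sec-5} concludes.

\section{Preliminary}\label{sec-2}

\subsection{The class of densities and the admissible gains}

Throughout, $h:\R^d\to\R$ is continuous and nonconstant, with $|h(x)|\le C(1+|x|)$. For $s\ge2$, let $\cP_s=\cP_s(L)$ be the set of smooth, strictly positive probability densities on $\R^d$ that satisfy \eqref{PI} and
\begin{equation*}
\|p\|_{H^s}\le L,\qquad\int|x|^2p\le L.
\end{equation*}
Here $H^s$ is the usual Sobolev space. The norm in \cite{WSL} is defined by Hermite coefficients and also controls $|x|^sp$ in $L^2$. Our hard densities are bounded in that norm too, so all theorems hold with either definition.

The constants $c,C>0$ depend only on $d,s,L,h$, and $N$ is always sufficiently large. We write $A\lesssim B$ for $A\le C(\log N)^CB$, and $\|\cdot\|$ for the norm of $L^2(\R^d)$.

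Let $H^1(p)$ consist of the functions $\psi$ with $\psi,\nabla\psi\in L^2(p)$. By cutting off and mollifying, $C_c^\infty$ is dense in it. The set $\cK(p)$ of \emph{admissible gains} consists of all $K\in L^2(p;\R^d)$ such that
\begin{equation}\label{weak}
\int K\cdot\nabla\psi\,p=\int(h-\hat h)\psi\,p,\qquad\psi\in H^1(p).
\end{equation}
By \eqref{PI} and the Riesz theorem, there is a unique $\phi\in H^1(p)$ of mean zero with $K_p:=\nabla\phi\in\cK(p)$, and $\|K_p\|_{L^2(p)}\le C$. For $d=1$ we have $K_p=f/p$ with $f(x)=-\int_{-\infty}^x(h-\hat h)p$.

We use two standard facts. Every log-concave probability density satisfies a Poincar\'e inequality \cite{B}. Moreover, \eqref{PI} makes Lipschitz functions exponentially integrable \cite[Sec.~4.4]{BGL}, so that
\begin{equation}\label{tail}
\int e^{c|x|}p\le C,\qquad p\in\cP_s.
\end{equation}

\subsection{Some estimates of the square root of the density}

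Let $\gamma$ be the standard Gaussian density and $\gamma_\epsilon=\epsilon^{-d}\gamma(\cdot/\epsilon)$. For independent particles $X^1,\dots,X^N$ with density $p$, put
\begin{equation}\label{kde}
q(x)=\frac1N\sum_{i=1}^N\gamma_\epsilon(x-X^i),\qquad\hat h^N=\int hq.
\end{equation}
Lions and Villani \cite{LV} showed that the square root of a nonnegative function with two Sobolev derivatives has one. Higher regularity under flatness conditions is studied in \cite{RS}. We need the following version, which has no flatness condition. Its proof is in the appendix.

\begin{lemma}[Square root]\label{lem-root}
Let $2<s<3$, $p\in\cP_s$, $u=\sqrt p$ and $\epsilon=N^{-1/(s+d)}$. There is a smooth positive $v\in L^2(\R^d)$ with $|\nabla\log v|\le1/\epsilon$ and
\begin{equation*}
\|u-v\|+\epsilon\|\nabla(u-v)\|+\epsilon^2\|\nabla^2v\|\lesssim\epsilon^{s/2}.
\end{equation*}
\end{lemma}

\begin{lemma}[Hellinger error]\label{lem-hell}
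Under the same conditions, $H:=\|(1+|x|)^2(\sqrt q-\sqrt p)\|$ satisfies $\E H^2\lesssim\epsilon^s$.
\end{lemma}
\begin{proof}
Let $\bar p=p*\gamma_\epsilon=\E q$. By \eqref{tail}, the complement of a ball of radius $C\log N$ contributes at most $1/N$ to $\E H^2$. Inside this ball the weight and the volume are $\lesssim1$, and
\begin{equation*}
\E(\sqrt q-\sqrt{\bar p})^2\le\Var(q)/\bar p\le C/(N\epsilon^d)=C\epsilon^s.
\end{equation*}
It remains to bound the bias. The map $u\mapsto(u^2*\gamma_\epsilon)^{1/2}$ is $1$-Lipschitz in $L^2$, so
\begin{equation*}
\|\sqrt{\bar p}-u\|\le2\|u-v\|+\|(v^2*\gamma_\epsilon-v^2)/v\|.
\end{equation*}
By Taylor's formula and $v(x+\epsilon y)\le e^{|y|}v(x)$, the last term is at most
\begin{equation*}
C\epsilon^2\|\nabla^2(v^2)/v\|\le C\epsilon^2\big(\|\nabla^2v\|+\||\nabla v|^2/v\|\big).
\end{equation*}
Integration by parts gives $\int(\partial_iv)^4/v^2=3\int(\partial_iv)^2\partial_i^2v/v$, hence $\|(\partial_iv)^2/v\|\le3\|\partial_i^2v\|$. Now apply Lemma \ref{lem-root}.
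\end{proof}

\section{Interlaced trees and lower bounds}\label{sec-3}

\subsection{Construction of the densities}

A similarity of $\R^d$ changes the bounds defining $\cP_s$, and the errors, only by constants. Since $h$ is continuous and nonconstant, we may therefore choose coordinates in which
\begin{equation}\label{hgap}
\inf_\Omega h>\sup_{B(x^*,1)}h,\qquad\Omega=[-2,2]^d.
\end{equation}
Here $|x^*|\ge4$, and $x^*$ lies on the negative $x_2$-axis, or on the negative half-line if $d=1$. The constants in this section do not depend on $L$.

Let $\xi$ have the smooth log-concave density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball, and let $\pi^*$ be the density of $x^*+\xi$. Fix a large integer $k$, on which the constants will not depend. We define two random paths $U_t^\pm$, $0\le t\le k$.

\emph{The case $d=1$.} Put $\lambda=1/2$ and $U_t^\pm=\lambda^t(\pm1+\xi/4)$.

\emph{The case $d\ge2$.} Identify the $(x_1,x_2)$-plane with $\mathbb C$. Put $\delta=1/k$, $\lambda=(1-\delta)/\sqrt2$, and
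\begin{gather*}
Q=\{|\operatorname{Re}z|\le\sqrt2,\ |\operatorname{Im}z|\le1\},\\
S_\iota(z)=\iota\big(1/\sqrt2+i\lambda z\big),\qquad\iota=\pm1.
\end{gather*}
The \emph{children} $S_{\pm1}Q$ are the right and left halves of $Q$, each shrunk about its center by the factor $1-\delta$. We join the terminals $\pm i$ of $Q$ to those of its children by the polygonal lines
\begin{align*}
\Gamma^+_\iota&:\ i\to0\to S_\iota(i)=\iota\delta/\sqrt2,\\
\Gamma^-_\iota&:\ -i\to\iota\sqrt2-i\to\iota\sqrt2\to S_\iota(-i),
\end{align*}
where $S_\iota(-i)=\iota(\sqrt2-\delta/\sqrt2)$. Thus the positive lines reach the children from the middle, and the negative lines reach them from the outside. The images of these lines under $S_{\iota_1}\cdots S_{\iota_j}$ are the \emph{wires of generation $j$}. They form a positive and a negative tree.

Let $\iota_1,\dots,\iota_k$ be independent uniform signs, independent of $\xi$. For $t\in[j,j+1]$, let $Y_t^\pm$ traverse $S_{\iota_1}\cdots S_{\iota_j}\Gamma^\pm_{\iota_{j+1}}$ at constant speed. Writing $\xi=(\xi',\xi'')\in\mathbb C\times\R^{d-2}$, put
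\begin{equation*}
U_t^\pm=(Y_t^\pm+r_t\xi',\ \xi''),\qquad r_t=\delta\lambda^t/16.
\end{equation*}
Note that $c2^{-j}\le\lambda^{2j}\le2^{-j}$ for $j\le k$.

In both cases, extend $U^-$ linearly to $[-1,0]$ with $U^-_{-1}=x^*+\xi$. The paths are continuous and, with $w=\lambda^k$,
\begin{equation}\label{speed}
|\dot U_t^\pm|\le C\lambda^t,\qquad|U_k^+-U_k^-|=2w.
\end{equation}
Let $\pi_t^\pm$ be the density of $U_t^\pm$, and let $A^\pm$ be the closure of the union of their supports. We choose the mass $m$ of the trees, the density level $a$ of the wall and its thickness $\varrho$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 &$m$&$a$&$\varrho$\\\hline
$d=1$&$w^{s-3/2}k^{-3}$&$mw$&$w$\\\hline
$d\ge2$&$w^{s-2}k^{-s-5}$&$mw^2k^2$&$w/(4k)$\\\hline
\end{tabular}
\end{center}
With $\beta(t)=m\lambda^{2t}(2+t)^2$, define
\begin{equation}\label{rho}
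\rho=\pi^*+\int_{-1}^k\beta(t)\pi_t^-dt+\int_0^k\beta(t)\pi_t^+dt.
\end{equation}
This function vanishes between the trees. We shall fill the gap with a small multiple of $\gamma$ or, for $d\ge2$, of one of the smooth log-concave functions
\begin{equation*}
\theta_\pm(x)=\gamma(x)\exp\Big(-\frac1{\pm x_1-1/4}\Big)\mathbf 1_{\{\pm x_1>1/4\}}.
\end{equation*}

\begin{lemma}\label{lem-tree}
For all large $k$ the following hold.
\begin{enumerate}
\item[(i)] $\dist(A^+,A^-)\ge\varrho$, and the $\varrho$-neighborhood of $A^+$ lies in $\Omega$.
\item[(ii)] $\rho$ is smooth and supported in a fixed ball. Moreover $\|\rho\|_{H^s}\le C$, $\int\rho=1+O(m)$ and $\int_{A^+}\rho\ge cm$.
\item[(iii)] Let $0\le a'\le1$. Let $\theta=\gamma$, or let $d\ge2$ and $\theta=\theta_\pm$. Then $\tilde\rho=\rho+a\theta+a'\gamma$ satisfies
\begin{equation*}
\int(\psi-\psi_*)^2\tilde\rho\le C\int|\nabla\psi|^2\tilde\rho,\qquad\psi\in C_c^\infty,
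\end{equation*}
where $\psi_*=\int\psi\pi^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The inclusion is clear, and so is the separation for $d=1$. Let $d\ge2$. We claim that points $y,y'$ on wires of opposite signs and of generations $j,j'$ satisfy
\begin{equation}\label{sep}
|y-y'|\ge\tfrac12\delta\lambda^{\min(j,j')}.
\end{equation}
Remove the common initial part of the two words $(\iota_1,\iota_2,\dots)$ of lengths $j$ and $j'$. It then suffices to show $|y-y'|\ge\delta/2$ in three cases.

If the points lie in different children, their distance is at least $\sqrt2\delta$. If both wires have generation $0$, it is at least $1$. In the last case $y$ is on a wire of generation $0$, and $y'$ is on a wire of a child $S_\iota Q$. Then $\dist(y,S_\iota Q)\ge\delta/\sqrt2$, unless $y$ is on the final segment leading to that child. On that segment, the projection of $y$ onto the convex set $S_\iota Q$ is the terminal where the segment ends, so $|y-y'|$ is at least the distance from this terminal to $y'$. Each terminal $\pm i$ of $Q$ is at distance at least $\delta$ from all wires of the opposite sign, because the children lie in $|\operatorname{Im}z|\le1-\delta$. By scaling, $|y-y'|\ge\lambda\delta\ge\delta/2$. This proves \eqref{sep}.

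Thickening the wires by $r_t$ reduces the right-hand side of \eqref{sep} by at most a quarter, which leaves more than $\varrho$. Finally, the second coordinate of $U_t^-$ is at most $-1+\delta/16$ for $t\le0$, whereas $x_2\ge-1+15\delta/16$ on $A^+$.

(ii) The statements on mass follow from $\int\beta\le Cm$ and $\int_0^1\beta\ge cm$. For $d=1$, scaling gives $\|\pi_t^\pm\|_{H^s}\le C\lambda^{-t(s+1/2)}$, so $\|\rho\|_{H^s}\le C+Cmk^3w^{3/2-s}\le C$.

For $d\ge2$ and $t\in[j,j+1]$, the point $Y_t^\pm$ lies in $S_{\iota_1}\cdots S_{\iota_j}Q$. These rectangles are disjoint and have probability $2^{-j}$ each. A disc of radius $r_t$ meets at most $C$ of them. Hence, for every integer $l\ge0$,
\begin{equation}\label{dens}
|\nabla^l\pi_t^\pm|\le C_l2^{-j}r_t^{-2-l}\le C_lk^{2+l}\lambda^{-lt}.
\end{equation}
The last bound also holds for $t\in[-1,0]$. Interpolation gives $\|\pi_t^\pm\|_{H^s}\le Ck^{2+s}\lambda^{-st}$, so $\|\rho\|_{H^s}\le C+Cmk^{s+5}w^{2-s}\le C$.

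(iii) Write $\cE=\int|\nabla\psi|^2\tilde\rho$. For two times $t_1,t_2$ on the same path, \eqref{speed} and the Cauchy-Schwarz inequality give
\begin{align}\label{path}\notag
&\E|\psi(U_{t_1}^\pm)-\psi(U_{t_2}^\pm)|^2\\
&\quad\le C\int\frac{\lambda^{2t}}{\beta(t)}dt\int\beta(t)\E|\nabla\psi(U_t^\pm)|^2dt\le\frac{C\cE}m.
\end{align}

Next we cross the wall. If $\theta=\gamma$, let $F$ be the sure event. If $\theta=\theta_\pm$, let $F=\{\iota_1=\pm1,\ \iota_3=-\iota_2\}$. This event has probability $1/4$, and on it $S_{\iota_1}S_{\iota_2}S_{\iota_3}Q\subset\{\pm x_1\ge1/\sqrt2\}$. In each case, on $F$ we have $\theta\ge c$ along the segment from $U_k^-$ to $U_k^+$. For $\tau\in[0,1]$, the density of $(1-\tau)U_k^-+\tau U_k^+$ is at most $C/w$ if $d=1$. It is at most $Ck^2$ if $d\ge2$, by the argument for \eqref{dens}. Both bounds equal $Ca/(mw^2)$. Therefore
\begin{equation*}
\E\big[|\psi(U_k^+)-\psi(U_k^-)|^2\mathbf 1_F\big]\le\frac{Ca}m\int|\nabla\psi|^2\theta\le\frac{C\cE}m.
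\end{equation*}
The pair $(U_{-1}^-,U_0^+)$ depends only on $\xi$, so it is independent of $F$. Passing through $U_k^-$ and $U_k^+$ on $F$, we obtain $\E|\psi(U_0^+)-\psi(U_{-1}^-)|^2\le C\cE/m$. With \eqref{path} and the Poincar\'e inequality of $\pi^*$, this gives $\E|\psi(U_t^\pm)-\psi_*|^2\le C\cE/m$ for all $t$. Since $\int\beta\le Cm$, we conclude that $\int(\psi-\psi_*)^2\rho\le C\cE$.

Finally, $\theta$ and $\pi^*$ are fixed log-concave functions, both bounded below on a common small ball. Comparing both means of $\psi$ with its average on this ball gives
\begin{equation*}
\int(\psi-\psi_*)^2\theta\le C\int|\nabla\psi|^2(\theta+\pi^*).
\end{equation*}
The same holds for $\gamma$. Multiply by $a$ and $a'$, respectively, and add.
\end{proof}

Let $\chi$ be the piecewise linear function of $\dist(x,A^+)$ that equals $1$ up to distance $\varrho/3$ and $0$ from distance $2\varrho/3$ on. It is supported in $\Omega$. Its gradient is bounded by $3/\varrho$ and vanishes outside the \emph{wall}
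\begin{equation*}
\mathcal W=\{\varrho/3\le\dist(\cdot,A^+)\le2\varrho/3\},
\end{equation*}
on which $\rho=0$. Every density below is proportional to a function between $\rho$ and $\rho+2a\gamma$. Since $m,a\to0$, its $\hat h$ tends uniformly to $\int h\pi^*$ as $k\to\infty$. By \eqref{hgap}, for large $k$,
\begin{equation}\label{source}
c\le h-\hat h\le C\quad\text{on }\Omega.
\end{equation}

\subsection{The error of the gain}

\begin{theorem}\label{thm-gain}
Let $s\ge2$. There is $L_0=L_0(d,s,h)$ such that, for $L\ge L_0$ and all large $N$, every estimator $\hat K$ satisfies
\begin{align*}
&\sup_{p\in\cP_s}\E\inf_{K\in\cK(p)}\|\hat K-K\|_{L^2(p)}^2\\
&\qquad\ge\begin{cases}
cN^{-\frac{2s-3}{2s+1}}(\log N)^{-3},&d=1,\\[2pt]
cN^{-\frac{s-2}{s+d}}(\log N)^{-s-9},&d\ge2.
\end{cases}
\end{align*}
In particular, the same bounds hold for $\cR_N$.
\end{theorem}
\begin{proof}
Let $k$ be the least integer with $Nw^{s+1/2}\le1$ if $d=1$, and the least integer $k\ge4$ with $Nw^{s+d}\le1$ if $d\ge2$. Then $k$ is comparable to $\log N$, the product in question is at least $c$, and $Na\varrho^d\le1$.

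\emph{The hypotheses.} Take a smooth nonnegative partition of unity formed by lattice translates of one rescaled function, supported in balls of radius $\varrho/12$. Let $\eta_1,\dots,\eta_n$ be the members whose supports meet $\mathcal W$, and let $D_j$ be the concentric balls of radius $\varrho/6$. The $D_j$ have bounded overlap, lie in $\Omega$ and avoid $A^+\cup A^-$. We have $n\le C\varrho^{-d}$. If $d=1$, then $A^+$ is an interval and $n\le C$.

For $\omega\in\{0,1\}^n$, put
\begin{equation*}
\rho_\omega=\rho+a\gamma\Big(1+\sum_j\omega_j\eta_j\Big),\qquad p_\omega=\rho_\omega/I_\omega,
\end{equation*}
where $I_\omega=\int\rho_\omega\in[1,2]$. The part depending on $\omega$ has $H^s$ norm at most $Ca\varrho^{-s}(n\varrho^d)^{1/2}\le C$. Moreover $\rho_\omega$ lies between $\rho+a\gamma$ and $2(\rho+a\gamma)$. By Lemma \ref{lem-tree}, all $p_\omega$ belong to $\cP_s(L_0)$ with $L_0$ independent of $N$.

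Let $\omega^j$ be $\omega$ with its $j$-th entry flipped. With $I=I_\omega$ and $I'=I_{\omega^j}$,
\begin{equation*}
\int\frac{p_\omega^2}{p_{\omega^j}}=\frac{I'}{I^2}\Big(2I-I'+\int\frac{(a\gamma\eta_j)^2}{\rho_{\omega^j}}\Big)\le1+Ca\varrho^d.
\end{equation*}
The $N$-th power of this quantity is bounded. By the Cauchy-Schwarz inequality, every function $V$ of the particles satisfies
\begin{equation}\label{change}
\E_\omega|V|\le C(\E_{\omega^j}V^2)^{1/2}.
\end{equation}

\emph{The residuals.} Let $e_\omega$ be the $L^2(p_\omega)$ distance from $\hat K$ to $\cK(p_\omega)$. Put $\cR=\max_\omega\E_\omega e_\omega^2$, which we may assume finite, and
\begin{equation*}
R_\omega(\psi)=\int\big(\hat K\cdot\nabla\psi-(h-\hat h_\omega)\psi\big)\rho_\omega.
\end{equation*}
By \eqref{weak}, $R_\omega(\psi)=\int(\hat K-K)\cdot\nabla\psi\,\rho_\omega$ for every $K\in\cK(p_\omega)$. Let $\chi_j$ be $\chi$ times a cutoff that equals $1$ near $\operatorname{supp}\eta_j$ and is supported in $D_j$, with $|\nabla\chi_j|\le C/\varrho$. Since $\rho_\omega\le2a$ on each $D_j$,
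\begin{equation}\label{resid}
\frac1nR_\omega(\chi)^2+\sum_jR_\omega(\chi_j)^2\le Ca\varrho^{d-2}e_\omega^2.
\end{equation}

Put $J_j=a\int\gamma\eta_j\hat K\cdot\nabla\chi$. As $\rho_\omega-\rho_{\omega^j}=\pm a\gamma\eta_j$ and $\nabla\chi_j=\nabla\chi$ on $\operatorname{supp}\eta_j$, we have
\begin{equation*}
|J_j|\le|R_\omega(\chi_j)|+|R_{\omega^j}(\chi_j)|+Ca\varrho^d.
\end{equation*}
On the other hand, $\rho_\omega=a\gamma\sum_j(1+\omega_j)\eta_j$ on $\mathcal W$. Hence \eqref{source} and Lemma \ref{lem-tree}(ii) give
\begin{equation*}
cm\le\int(h-\hat h_\omega)\chi\rho_\omega\le|R_\omega(\chi)|+2\sum_j|J_j|.
\end{equation*}
Combine the last two displays, take $\E_\omega$ and average over $\omega$. Apply \eqref{change} to $R_{\omega^j}(\chi_j)$, and use that $\omega\mapsto\omega^j$ preserves the average. By \eqref{resid},
\begin{equation*}
cm\le C(na\varrho^{d-2}\cR)^{1/2}+Cna\varrho^d.
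\end{equation*}
The last term is $O(a)=o(m)$. Thus $\cR\ge cm^2/(na\varrho^{d-2})$. This is at least $cm$ for $d=1$, and at least $cmk^{-4}$ for $d\ge2$. Inserting the value of $m$ completes the proof.
\end{proof}

\subsection{The error of the flux}

For $d=1$ the flux is an integral of $(h-\hat h)p$, so it is insensitive to the wall. For $d\ge2$ it has a choice of routes, and a very small change of $p$ can decide which route it takes.

\begin{theorem}\label{thm-flux}
Let $d\ge2$ and $s\ge2$. There are $L_0=L_0(d,s,h)$ and a cube $\Omega$, depending only on $h$, such that for $L\ge L_0$ and all large $N$, every estimator $\hat f$ satisfies
\begin{equation*}
\sup_{p\in\cP_s}\E\int_\Omega|\hat f-pK_p|\,dx\ge cN^{-\frac{s-2}s}(\log N)^{-s-5}.
\end{equation*}
This remains true if $K_p$ is replaced by any choice of admissible gains whose $L^2(p)$ norms are bounded on $\cP_s$.
\end{theorem}
\begin{proof}
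Let $k\ge4$ be the least integer with $Nw^s\le1$, and put $a'=(m\varrho)^4\le a$. Let $p_\pm$ be the density proportional to $\rho+a\theta_\pm+a'\gamma$. By Lemma \ref{lem-tree}, $p_\pm\in\cP_s(L_0)$. Let $f_\pm$ be the corresponding fluxes.

Fix smooth nonnegative functions $\zeta_\pm(x_1)$ with $\zeta_++\zeta_-=1$ and $\zeta_\pm=0$ for $\pm x_1\ge1/4$. Wherever $\zeta_\pm\nabla\chi\ne0$ we have $p_\pm\le a'$. Since the gains are bounded in $L^2(p_\pm)$,
\begin{equation*}
\Big|\int\zeta_\pm f_\pm\cdot\nabla\chi\Big|=O(\sqrt{a'}/\varrho)=o(m).
\end{equation*}
Taking $\psi=\chi\zeta_\pm$ in \eqref{weak} and using \eqref{source}, we get
\begin{equation*}
\int\chi f_\pm\cdot\nabla\zeta_\pm\ge c\int\chi\zeta_\pm\rho-o(m).
\end{equation*}
Add these two inequalities. As $\nabla\zeta_-=-\nabla\zeta_+$ is bounded and $\int\chi\rho\ge cm$, it follows that $\int_\Omega|f_+-f_-|\ge cm$.

The total variation distance between the two laws of the sample is at most $CNa\le Ck^{-s-3}$, which is below $1/2$. By the triangle inequality, the two expected errors of $\hat f$ add up to at least $\frac12\int_\Omega|f_+-f_-|\ge cm$.
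\end{proof}

\begin{remark*}
At $s=2$, Theorem \ref{thm-flux} excludes a bound $\sup_x\E|\hat f(x)-pK_p(x)|\le CN^{-\nu}$ on $\cP_2$ for every $\nu>0$. Theorem III.1 of \cite{WSL} gives this bound with $\nu=2/5$ for $d=1$. Its other conditions are not the obstacle. We may take $h\in L^2$, and $\int\sqrt p$ and $\|\nabla^2p\|_{L^1}$ are bounded on our examples.
\end{remark*}

\section{Regularized gain approximations and error estimates}\label{sec-4}

We now show that the exponents in Theorem \ref{thm-gain} are attained in the stated ranges of $s$. Both methods use the Gaussian estimator \eqref{kde}, with a bandwidth smaller than the usual $N^{-1/(2s+d)}$.

\subsection{The multivariate case}

For $s=2$, the estimator $\hat K=0$ already matches Theorem \ref{thm-gain} up to logarithms. Let $2<s<3$, and put
\begin{equation*}
\epsilon=N^{-1/(s+d)},\qquad T=\epsilon^{-1}(\log N)^3.
\end{equation*}
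Define $\hat K=\nabla\hat\phi$, where $\hat\phi$ solves the convex problem
\begin{equation}\label{est}
\min_{\|\nabla\psi\|_\infty\le T}\int\Big(\frac12|\nabla\psi|^2-(h-\hat h^N)\psi\Big)q.
\end{equation}
Adding a constant to $\psi$ does not change the functional. A minimizer exists by the Arzel\`a-Ascoli theorem and lower semicontinuity, and its gradient is unique by strict convexity. The main step is to bound the cost of the constraint.

\begin{lemma}[Lipschitz approximation]\label{lem-lip}
Let $2<s<3$ and $p\in\cP_s$. There is $\psi$ with $\|\nabla\psi\|_\infty\le T$ and $\|\nabla\psi-K_p\|_{L^2(p)}^2\lesssim\epsilon^{s-2}$.
\end{lemma}
\begin{proof}
For $F\in L^2(p)$, define $G_pF\in H^1(p)$ by
\begin{equation}\label{resolvent}
\int\big(\nabla G_pF\cdot\nabla z+(G_pF-F)z\big)p=0,\quad z\in H^1(p).
\end{equation}
The resolvent $G_p$ preserves means, is a contraction in $L^2(p)$ and in $L^\infty$, and satisfies $\|\nabla G_pF\|_{L^2(p)}\le\|F\|_{L^2(p)}$. By \eqref{PI}, its norm on mean-zero functions in $L^2(p)$ is at most $L/(1+L)$. With $\bar h=h-\hat h$ we have $\phi=G_p(\bar h+\phi)$, hence $\phi=G_p\sum_{j\ge0}G_p^j\bar h$.

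Let $h_0$ be $\bar h$ clipped to $[-n,n]$. Put $F=\sum_{j<n}G_p^jh_0$ and $\phi_0=G_pF$. By \eqref{tail}, $\|\nabla(\phi-\phi_0)\|_{L^2(p)}\le Ce^{-cn}$, which is at most $\epsilon$ for a suitable integer $n\le C\log N$. Moreover $|F|,|\phi_0|\le n^2$.

Take $u,v$ from Lemma \ref{lem-root}, and put $\psi=G_{v^2}F$, defined by \eqref{resolvent} with the weight $v^2$. Then $|\psi|\le n^2$ and
\begin{equation*}
\Delta\psi+2\nabla\log v\cdot\nabla\psi=\psi-F.
\end{equation*}
After a ball of radius $\epsilon$ is rescaled to the unit ball, the drift is bounded by $2$. The interior $W^{2,r}$ estimate \cite[Thm.~9.11]{GT} with $r>d$ and the Sobolev embedding therefore give
\begin{equation*}
\|\nabla\psi\|_\infty\le C\big(\epsilon^{-1}\|\psi\|_\infty+\epsilon\|\psi-F\|_\infty\big)\le T.
\end{equation*}

It remains to compare $\psi$ with $\phi_0$. Put $b=v-u$, and test the equation for $\psi$ with $z(1-b^2/v^2)$, where $z\in H^1(p)$ is bounded and compactly supported. Note that $v^2-b^2=p+2ub$. Subtracting the result from \eqref{resolvent} gives
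\begin{align*}
&\int\big(\nabla(\phi_0-\psi)\cdot\nabla z+(\phi_0-\psi)z\big)p\\
&\quad=2\int ub\big(\nabla\psi\cdot\nabla z+(\psi-F)z\big)\\
&\qquad+2\int zb\,\nabla\psi\cdot(b\nabla\log v-\nabla b).
\end{align*}
Since $b\in H^1(\R^d)$, the identity extends by cutoffs to all bounded $z\in H^1(p)$. Take $z=\phi_0-\psi$, and let $E$ be its $H^1(p)$ norm. Then
\begin{equation*}
E^2\lesssim\frac{\|b\|}\epsilon E+\frac{\|b\|}\epsilon\Big(\frac{\|b\|}\epsilon+\|\nabla b\|\Big).
\end{equation*}
Lemma \ref{lem-root} now gives $E^2\lesssim\epsilon^{s-2}$.
\end{proof}

\begin{theorem}\label{thm-multi}
Let $d\ge2$ and $2<s<3$. The gain defined by \eqref{est} satisfies, uniformly in $p\in\cP_s$,
\begin{equation*}
\E\|\hat K-K_p\|_{L^2(p)}^2+\E\|q\hat K-pK_p\|_{L^1}^2\lesssim N^{-\frac{s-2}{s+d}}.
\end{equation*}
\end{theorem}
\begin{proof}
Take $\psi$ from Lemma \ref{lem-lip}, and let $z$ be $\hat\phi-\psi$ minus its $p$-mean. Put $E=\|\nabla z\|_{L^2(p)}$. Then $|\nabla z|\le2T$, $|z|\le CT(1+|x|)$, and $\|z\|_{L^2(p)}\le CE$ by \eqref{PI}.

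Optimality in \eqref{est} gives $\int\hat K\cdot\nabla z\,q\le\int(h-\hat h^N)zq$. Subtract \eqref{weak} and use $\int zp=0$ to obtain
\begin{align}\label{vi}\notag
&\int(\hat K-K_p)\cdot\nabla z\,p\\
&\qquad\le\int\big((h-\hat h^N)z-\hat K\cdot\nabla z\big)(q-p).
\end{align}
By \eqref{tail}, all $|X^i|$ are at most $C\log N$ outside an event of probability $N^{-2}$. That event contributes at most $CT^2N^{-2}$ to the mean squared error of the gain. Outside it, $|\hat h^N|\lesssim1$.

Write $q-p=2e\sqrt p+e^2$ with $e=\sqrt q-\sqrt p$. With $H$ as in Lemma \ref{lem-hell}, the right-hand side of \eqref{vi} is then $\lesssim THE+T^2H^2$. The left-hand side is at least $E^2-E\|\nabla\psi-K_p\|_{L^2(p)}$. Hence
\begin{equation*}
\|\hat K-K_p\|_{L^2(p)}^2\lesssim\epsilon^{s-2}+T^2H^2,
\end{equation*}
and $T^2\E H^2\lesssim\epsilon^{s-2}$ by Lemma \ref{lem-hell}. The bound for the flux follows from $\|q\hat K-pK_p\|_{L^1}\le\|\hat K-K_p\|_{L^2(p)}+2TH$.
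\end{proof}

The classes $\cP_s$ decrease as $s$ grows. For $d\ge2$ and $L\ge L_0$, the gain and its flux can thus be approximated at a polynomial rate on $\cP_s$ if and only if $s>2$.

\subsection{The scalar case}

For $d=1$ we keep the untruncated flux of \cite{WSL},
\begin{equation*}
f_N(x)=-\int_{-\infty}^x(h-\hat h^N)q,
\end{equation*}
and change the bandwidth and the denominator.

\begin{theorem}\label{thm-scalar}
Let $d=1$ and $2\le s<5/2$. Put $\alpha=s-1/2$, $\epsilon=N^{-1/(\alpha+1)}$ and $a=\epsilon^\alpha(\log N)^2$. Then $\hat K=f_N/(q+a)$ satisfies, uniformly in $p\in\cP_s$,
\begin{equation*}
\E\|\hat K-K_p\|_{L^2(p)}^2\lesssim N^{-\frac{2s-3}{2s+1}}.
\end{equation*}
\end{theorem}
\begin{proof}
The claimed rate is $\epsilon^{\alpha-1}$. By the Sobolev embedding, $p\le C$ and
\begin{equation}\label{holder}
|p(x+y)+p(x-y)-2p(x)|\le C|y|^\alpha.
\end{equation}

\emph{The exact gain.} Let $\tau(x)$ be the smaller of the $p$-masses of $(-\infty,x)$ and $(x,\infty)$. By \eqref{tail}, the flux $f=pK_p$ satisfies $|f|\le C\tau\log(1/\tau)$. We apply \eqref{PI} twice. In both cases we use that a function equal to $0$ and $1$ on sets of masses $P_0$ and $P_1$ has variance at least $P_0P_1$.

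First let $l=p(x)^{1/\alpha}$. By \eqref{holder}, the mass $\mu$ of $[x-l,x+l]$ is at most $Clp(x)$. Either $\tau(x)\le2\mu$, or the linear ramp across this interval gives $\tau(x)/8\le L\mu/(4l^2)$. In both cases
\begin{equation}\label{taup}
\tau\le Cp^{1-1/\alpha}.
\end{equation}
Second, take the function whose derivative is $1/p$ between the median $x_0$ and $x$, and zero elsewhere. This gives Muckenhoupt's condition \cite{M}, namely $\tau(x)|\int_{x_0}^x1/p|\le2L$. Hence the integral of $1/p$ over $\{2^{-j-1}<\tau\le2^{-j}\}$ is at most $C2^j$. By \eqref{taup}, $\tau a/(p+a)\le Ca^{1-1/\alpha}$. Therefore
\begin{equation}\label{shell}
\int\frac{f^2}p\frac a{p+a}\le C\sum_{j\ge1}j^2\min(2^{-j},a^{1-\frac1\alpha})\lesssim\epsilon^{\alpha-1}.
\end{equation}

\emph{The approximate flux.} We have
\begin{equation*}
f_N-f=-\int_{-\infty}^x(h-\hat h)(q-p)+(\hat h^N-\hat h)\int_{-\infty}^xq.
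\end{equation*}
Each term is bounded by $|\int F(q-p)|$ for a deterministic $F$ with $|F(y)|\le C(1+|y|)$. Such an integral has variance at most $C/N$. By \eqref{holder}, $|\E q-p|\le C\epsilon^\alpha$, so by \eqref{tail} its mean is $\lesssim\epsilon^\alpha\le N^{-1/2}$ in absolute value. Thus
\begin{equation}\label{fluxrate}
\sup_x\E|f_N(x)-f(x)|^2\lesssim1/N.
\end{equation}

\emph{The quotient.} Fix $x$. The $N$ summands of $q(x)$ are at most $C/(N\epsilon)=C\epsilon^\alpha$, and $\Var q(x)\le C\epsilon^\alpha(p(x)+\epsilon^\alpha)$. By Bernstein's inequality, $|q-p|\le\frac12\sqrt{a(p+a)}$ at $x$ with probability at least $1-N^{-8}$. On this event $q+a\ge(p+a)/2$, and
\begin{equation*}
|\hat K-K_p|^2p\le C\frac{|f_N-f|^2p}{(p+a)^2}+C\frac{f^2}p\frac a{p+a}.
\end{equation*}
Take expectations and integrate in $x$. The second term is bounded by \eqref{shell}. By \eqref{tail}, $\int p/(p+a)^2\lesssim1/a$, so \eqref{fluxrate} shows that the first term is $\lesssim1/(Na)\le\epsilon\le\epsilon^{\alpha-1}$. On the exceptional event use $|\hat K|\le N|f_N|$, $\sup_x\E f_N^4\le C$ and $\|K_p\|_{L^2(p)}\le C$. Its total contribution is $O(N^{-2})$.
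\end{proof}

\section{Conclusions and future works}\label{sec-5}

We have determined, up to logarithms, how well the gain can be computed from independent particles under a Sobolev bound and a Poincar\'e inequality, for $2\le s<5/2$ on the line and for $2\le s<3$ in higher dimensions. On the line at $s=2$, a smaller bandwidth improves the flux error of \cite{WSL} from $N^{-2/5}$ to nearly $N^{-1/2}$, by \eqref{fluxrate}. The best root mean squared error of the gain is nevertheless about $N^{-1/10}$. For $d\ge2$ and $s=2$, neither the gain nor the flux of the gradient gain admits a uniform polynomial rate, whatever the kernel, basis or truncation order. A multivariate theory at this smoothness therefore needs a further assumption, such as control of $\log p$.

The optimal exponents for $s>5/2$ on the line, and for $s>3$ in higher dimensions, are not determined here. Neither are the powers of the logarithms, or the optimal exponent for the multivariate flux when $s>2$. Our results concern one gain computation. The hard densities are legitimate priors, and it would be interesting to know how quickly process noise removes the obstruction.

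\begin{thebibliography}{99}

\bibitem{YMM} T.~Yang, P.~Mehta, and S.~Meyn, ``Feedback particle filter,'' \emph{IEEE Trans. Automat. Control}, vol.~58, pp.~2465--2480, 2013.

\bibitem{YLMM} T.~Yang, R.~Laugesen, P.~Mehta, and S.~Meyn, ``Multivariable feedback particle filter,'' \emph{Automatica}, vol.~71, pp.~10--23, 2016.

\bibitem{LMMR} R.~Laugesen, P.~Mehta, S.~Meyn, and M.~Raginsky, ``Poisson's equation in nonlinear filtering,'' \emph{SIAM J. Control Optim.}, vol.~53, pp.~501--525, 2015.

\bibitem{WSL} R.~Wang, P.~Sun, and X.~Luo, ``Error estimates of the gain approximation by Hermite-Galerkin method in feedback particle filter,'' arXiv:2604.02735, 2026.

\bibitem{TM} A.~Taghvaei and P.~Mehta, ``Gain function approximation in the feedback particle filter,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~5446--5452, 2016.

\bibitem{TMM} A.~Taghvaei, P.~Mehta, and S.~Meyn, ``Diffusion map-based algorithm for gain function approximation in the feedback particle filter,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol.~8, pp.~1090--1117, 2020.

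\bibitem{WL} R.~Wang and X.~Luo, ``A decomposition method in the multivariate feedback particle filter via tensor product Hermite polynomials,'' arXiv:2511.01227, 2025.

\bibitem{YL} J.~You and X.~Luo, ``The multivariate feedback particle filter for state-dependent multiplicative noises and its application to attitude and pose estimations,'' arXiv:2611.22518, 2026.

\bibitem{CFP} T.~Courtade, M.~Fathi, and A.~Pananjady, ``Existence of Stein kernels under a spectral gap, and discrepancy bounds,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~55, pp.~777--790, 2019.

\bibitem{PR} T.~Patschkowski and A.~Rohde, ``Adaptation to lowest density regions with application to support recovery,'' \emph{Ann. Statist.}, vol.~44, pp.~255--287, 2016.

\bibitem{O} W.~F. Osgood, ``A Jordan curve of positive area,'' \emph{Trans. Amer. Math. Soc.}, vol.~4, pp.~107--112, 1903.

\bibitem{DS} P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, pp.~36--61, 1991.

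\bibitem{T} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{B} S.~G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' \emph{Ann. Probab.}, vol.~27, pp.~1903--1921, 1999.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{LV} P.-L. Lions and C.~Villani, ``R\'egularit\'e optimale de racines carr\'ees,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~321, pp.~1537--1541, 1995.

\bibitem{RS} K.~Ray and J.~Schmidt-Hieber, ``A regularity class for the roots of nonnegative functions,'' \emph{Ann. Mat. Pura Appl.}, vol.~196, pp.~2091--2103, 2017.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{M} B.~Muckenhoupt, ``Hardy's inequality with weights,'' \emph{Studia Math.}, vol.~44, pp.~31--38, 1972.

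\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-root}]
Write $\Delta_y^2U=U(\cdot+y)-2U+U(\cdot-y)$. We bound $\|\Delta_y^2\sqrt p\|$ by an iteration over scales of Campanato type.

\textbf{One step on the line.}
Let $P\ge0$ be smooth and compactly supported on $\R$, and let $U=\sqrt P$. Fix $t>0$ and $0<\vartheta\le1/4$. Tile $\R$ by intervals $I$ of length $t/2$. Let $I'$ and $I''$ be the intervals concentric with $I$, of lengths $t$ and $4t$.

Let $P_I$ be the quadratic polynomial that has the value and slope of $P$ at the center of $I$, and whose second derivative is the mean of $P''$ on $I''$. Put $e_I=\sup_{I''}|P-P_I|$. Then $e_I\le2t\int_{I''}|P''-P_I''|$, so
\begin{equation}\label{eI}
\sum_Ie_I\le C\int_{|y|\le4t}\|P''(\cdot+y)-P''\|_{L^1}dy.
\end{equation}
The polynomial $\Pi=P_I+e_I$ is nonnegative on $I''$, and $V=\sqrt\Pi$ satisfies $|U-V|\le\sqrt{2e_I}$ there. Moreover, $V$ is convex or concave on $I''$. Indeed, $4\Pi^{3/2}V''=2\Pi\Pi''-\Pi'^2$ is constant, and if $\Pi$ has an interior zero $x_0$, then $V$ is a multiple of $|x-x_0|$.

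With the measure $\mu=|V''|$, we thus have
\begin{equation*}
|\Delta_y^2V(x)|=\int(y-|x-x'|)_+\,d\mu(x')
\end{equation*}
for $x\in I$ and $0<y\le t$. Minkowski's inequality gives $\|\Delta_{\vartheta t}^2V\|_{L^2(I)}\le(\vartheta t)^{3/2}\mu(I')$. On the other hand, $|\Delta_t^2V|\ge t\mu(I')/4$ on $I$. Combining these bounds and returning to $U$,
\begin{equation}\label{step}
\|\Delta_{\vartheta t}^2U\|_{L^2(I)}\le6\vartheta^{3/2}\|\Delta_t^2U\|_{L^2(I)}+C\sqrt{te_I}.
\end{equation}

\textbf{Iteration in $\R^d$.}
Let $P=p\,\zeta(\cdot/R)^2$, where $R\ge1$ and $0\le\zeta\le1$ is a fixed smooth cutoff equal to $1$ on the unit ball. Then $\|P\|_{H^s}\le C$, and the support of $P$ has volume at most $CR^d$. Since $0<s-2<1$,
\begin{equation*}
\|\nabla^2P(\cdot+y)-\nabla^2P\|_{L^1}\le CR^{d/2}|y|^{s-2}.
\end{equation*}
Fix a unit vector $\mathbf n$, and put $D(t)=\|\Delta^2_{t\mathbf n}\sqrt P\|$. Apply \eqref{eI} and \eqref{step} on every line parallel to $\mathbf n$, and take the $L^2$ norm over the intervals and the lines. This gives
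\begin{equation*}
D(\vartheta t)\le6\vartheta^{3/2}D(t)+CR^{d/4}t^{s/2}.
\end{equation*}
As $s<3$, we can fix $\vartheta$ with $6\vartheta^{3/2}\le\frac12\vartheta^{s/2}$. Since $D\le4$, iteration yields $D(t)\le CR^{d/4}t^{s/2}$ for $t\le1$. By \eqref{tail}, $\|u-\sqrt P\|\le Ce^{-cR}$. Choosing $R=C\log(e/t)$, we obtain
\begin{equation*}
\sup_{|y|\le t}\|\Delta_y^2u\|^2\le Ct^s\log^{d/2}(e/t),\qquad0<t\le1.
\end{equation*}

\textbf{Smoothing.}
Average over $|y|\le t$ and apply Plancherel's theorem. With $\mathcal F$ the Fourier transform,
\begin{equation}\label{four1}
\int\min(1,t|\nu|)^4|\mathcal Fu(\nu)|^2d\nu\le Ct^s\log^{d/2}(e/t).
\end{equation}
Multiply by $t^{-2}$ and sum over $t=2^{-j}\epsilon$, $j\ge0$. As $s>2$,
\begin{equation}\label{four2}
\int|\nu|^2\min(1,\epsilon|\nu|)^2|\mathcal Fu(\nu)|^2d\nu\lesssim\epsilon^{s-2}.
\end{equation}
Let $\kappa$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and put $v=u*\epsilon^{-d}\kappa(\cdot/\epsilon)$. Since $|\nabla\kappa|\le\kappa$, we have $|\nabla\log v|\le1/\epsilon$. Since $\kappa$ is an even Schwartz function,
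\begin{equation*}
|1-\mathcal F\kappa(\nu)|+|\nu|^2|\mathcal F\kappa(\nu)|\le C\min(1,|\nu|)^2.
\end{equation*}
The bounds on $\|u-v\|$ and $\|\nabla^2v\|$ now follow from \eqref{four1} with $t=\epsilon$, and the bound on $\|\nabla(u-v)\|$ follows from \eqref{four2}.
\end{proof}

\end{document}
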